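# LRU Caching Can Destabilize a FIFO Kelly Network at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of FIFO M/M/1 queues whose caches are filled online: a cache stores every object that passes through it and evicts the least recently used (LRU) one. A hit can only shorten the route of a response, so one expects a network that is stable without caches to remain stable with them. We show that this is false, however light the load. For every $\varepsilon>0$ and $c\ge1$, we construct a finite network with caches of size $c$ at some of its nodes, in which every link has load at most $\varepsilon$ when nothing is cached. Requests are Poisson and are not aggregated, and buffers are unbounded. With the caches switched on, the number of queued packets tends to infinity almost surely, from every initial state. For $c=1$ this holds under every eviction rule. Finally, we show that no caching policy can destabilize a subcritical network with acyclic routing.

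## I. Introduction

A Kelly network is stable whenever every queue has load below one [2]. Mahdian, Moharrer, Ioannidis, and Yeh [1] added caches to this model. If cache contents are fixed, the system is again a Kelly network, and storing more objects can only lower the loads. They use this structure to optimize placements offline, and leave open how to manage caches online so that the network is stable.

The standard online policy is *path replication* with LRU eviction [3], [4]: a response leaves a copy of its object in each cache on its way. This policy can be far from optimal [5], but it appears to be harmless. On every sample path, each response crosses a subset of the links that it would cross without caches.

Our main contribution is to show that *path replication can make a stable network unstable, and no fixed factor of spare capacity prevents this in all networks* (Theorem 1). The result holds in the model of [1], with FIFO queues, exponential service, Poisson requests, and fixed simple paths. In particular, no condition that only requires link loads to be small can certify the stability of LRU cache networks. The network that we construct depends on the target load and is very large.

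The proof rests on three observations.

1. *A cache is a switch.* A burst of passing responses evicts a local object, and thereby turns on the traffic for that object.
2. *Bursts can produce bursts.* With the help of light switched traffic, a stream of bursts can be delayed without distortion. It can therefore be reused any number of times to gather thin traffic into new bursts.
3. *A ring of queues is a clock.* It releases each new burst when the previous one has passed, which erases timing errors.

Together, these produce bursts that reproduce themselves and grow geometrically.

Sec. II reviews related work, and Sec. III gives the model and the main theorem. We build the network in Secs. IV and V and prove its instability in Sec. VI. Sec. VII treats acyclic networks, and Sec. VIII concludes.

## II. Related Work

Ioannidis and Yeh [5] prove, using a cache of size one, that path replication can attain an arbitrarily small fraction of the optimal caching gain. Their model has no queues, so caching never does worse than not caching. The usual analyses of LRU networks [6], [7] also ignore queuing. Yeh et al. [8] stabilize a system of virtual queues by joint caching and forwarding. Li and Ioannidis [9] obtain stability by merging responses, which we exclude. In the metastable failures studied in [10], a loss of cache hits pushes the load above capacity. In our network, the load would be at most $\varepsilon$ even if every request missed.

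Bramson [11] showed that subcritical FIFO networks can be unstable, even at low load, when mean service times depend on the class. With class-independent means and renewal arrivals they are stable [12]. FIFO is also unstable against an adversary who injects packets [13], even at arbitrarily low rates [14].

The closest results are those of Andrews [15], [16]. He shows that FIFO can be unstable with a fixed set of rate-limited sessions, and in [16] that this can happen at arbitrarily small load. Andrews and Slivkins [17] obtain oscillations under TCP-like flow control. From this line of work we borrow the device of using short-lived cross traffic to hold back and bunch longer flows.

In [15], [16], however, an adversary schedules the injections of a deterministic system. Here there is no adversary. Finite caches must generate the schedule from the packets that pass through them, on growing time scales and in the presence of noise. Our proof does not rely on these earlier constructions.

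## III. Model

### A. Kelly Cache Networks with Path Replication

**Network.** Following [1], let $G(V,E)$ be a finite symmetric directed graph. Each edge $e$ is a FIFO queue with an unbounded buffer and independent exponential service times of rate $\mu_e$. Node $v$ can cache $c_v\ge0$ objects from a finite catalog. Each object is also stored permanently at a designated server.

**Requests.** A request type $r$ consists of an object and a simple path ending at its designated server. Requests of type $r$ arrive as an independent Poisson process of rate $\lambda^r$. A request moves instantly to the first node on its path that stores the object. That node creates a response packet, which returns along the path through the queues. Requests for the same object are not merged.

The *no-cache load* of edge $e$ is
$$\rho^0_e=\frac1{\mu_e}\sum_{r:\ e\text{ lies on the reversed path of }r}\lambda^r .$$
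If $\rho_e^0\le\varepsilon<1$ for all $e$, then every fixed placement gives a stable Kelly network, with mean queue sizes at most $\varepsilon/(1-\varepsilon)$ [1], [2].

**Path Replication.** An object is *touched* at $v$ when a request for it is answered from the cache of $v$, or when a response carrying it arrives at $v$. Under LRU, node $v$ stores the $c_v$ most recently touched objects. The queue contents and ordered cache contents form a Markov chain. We write $|\mathbf n(t)|$ for the total number of queued packets.

### B. Main Result

**Theorem 1.** *For every $\varepsilon>0$ and integer $c\ge1$, there is a network as above, with $c_v\in\{0,c\}$ for all $v$, such that:*

1. *$\rho_e^0\le\varepsilon$ for every edge $e$;*
2. *under path replication with LRU, from every initial state, $|\mathbf n(t)|\to\infty$ almost surely, and $\liminf_{t\to\infty}|\mathbf n(t)|/t>0$ with positive probability.*

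A cache of size one has no choice of what to evict. For $c=1$, the theorem therefore covers path replication with every eviction rule.

We assume $\varepsilon\le1/2$ without loss of generality, and set
$$R=\lceil 10/\varepsilon\rceil,\qquad J=2R^2,\qquad \theta=1-\frac1R,\qquad u=\Big(R-1-\frac1{2R}\Big)^{-1}.$$

## IV. A Periodic Fluid Delay Line

This section is deterministic. We suppose that flows can be switched on and off at will, and that a stream of bursts is available. We show that this stream can gather traffic of very low rate into bursts as large as its own.

In a *fluid FIFO queue* with service rate $\mu$ and backlog $Q(x)$, fluid arriving at time $x$ leaves at $x+w(x)$, where $w=Q/\mu$. All inputs below have period $J$ and mean total rate below $\mu$. Each queue then has a unique periodic solution, which empties in every period.

*Slot* $j$ is the time interval $[j,j+1]$. There are $J$ groups of traffic, called *columns*. The *carrier* is the stream in which column $j$ flows at rate 1 during slot $j$. Indices of columns and queues, and the slots in which they are active, are read modulo $J$.

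### A. Stages

The carrier passes through stages $k=0,1,\dots,N-1$. Stage $k$ has an integer *offset* $m_k$. For each $m\equiv m_k \pmod{2R}$, it contains two queues:

- a *pump* $\mathsf U_{k,m}$ of rate $1+u$, serving the columns $j$ with $j+k\in[m,m+2R)$;
- a *leveler* $\mathsf L_{k,m}$ of rate $1$, serving the columns $j$ with $j+k\in[m+R,m+3R)$.

Each column visits its pump and then its leveler. Pump $\mathsf U_{k,m_k}$ may also serve one *passenger* flow, of rate $p(x)$. For the other pumps, put $p=0$.

Every pump also serves a *fuel* flow, which visits no other queue. The fuel is on during slots $m,\dots,m+R-1$, at the constant rate
$$f_{k,m}=u+\frac1R\Big(1+u-\int_m^{m+R}p(x)\,dx\Big).\tag{1}$$

Put $e_m=m+2R-\frac1{2R}$. Let $w_m$ be the $J$-periodic function that rises linearly from 0 to 1 on $[m,m+R]$, falls linearly to 0 on $[m+R,e_m]$, and vanishes for the rest of the period.

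**Lemma 1.** *Suppose that each column $j$ enters stage $k$ at rate 1 during slot $j+k$, and that $0\le p\le u/(2R^2)$. Then each column $j$ leaves at rate 1 during slot $j+k+1$. The passenger leaves at rate at most $(1+u)\sup p$. As $\sup p\to0$, the waiting time at $\mathsf U_{k,m}$ tends uniformly to $w_m$.*

*Proof.* Since $f_{k,m}>u$, the backlog of the pump increases on $[m,m+R]$. By (1), it reaches exactly $1+u$. It then decreases at rate $u-p$. It vanishes by time $m+2R$, because $R\big(u-\frac{u}{2R^2}\big)=1+u$, and stays zero for the rest of the period. Thus $0\le w\le1$ and $w(m+R)=1$. The same computation gives the convergence to $w_m$.

Whenever the pump is backlogged, its total input rate is at least 1. It therefore multiplies the passenger's rate by at most $1+u$.

Leveler $\mathsf L_{k,m}$ receives, in order, the carrier fluid that entered the stage at times $x\in[m+R,m+3R]$. The fluid that entered at $x$ arrives by time $x+1$, with equality for $x=m+R$. The leveler thus works at full rate from time $m+R+1$, and releases this fluid at exactly $x+1$. ∎

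The carrier leaves a stage in the same shape in which it entered. We may therefore use as many stages as we like.

### B. Sweeps

Each column will consist of $B$ flows. A flow of column $j$ is injected at rate $\frac1{B(J-3)}$ during slots $j-J+1,\dots,j-3$, so the column receives volume 1 per period. Before joining the carrier, the flow rides as a passenger through a sequence of pumps, which we call its *sweep*.

**Lemma 2.** *One can choose $B$, $N$, the offsets, and the sweeps so that the hypotheses of Lemma 1 hold at every stage, and every sweep of column $j$ has the following properties. It visits stages in increasing order, and avoids the pumps that serve column $j$ as part of the carrier. The composition of the maps $x\mapsto x+w(x)$ along it sends $[j-J+1,\,j-1]$ into*
$$\Big[j-\frac{11}{16R},\ j-\frac{7}{16R}\Big].\tag{2}$$

*Proof.* First ignore the influence of passengers, and put $\phi_m(x)=x+w_m(x)$. Consider the $2R-1$ offsets $m=j-J,\ j-J+R,\dots,\ j-2R$. On $[j-J,j]$, each $\phi_m$ is continuous and non-decreasing, exceeds $x$ on $(m,e_m)$, and equals $x$ elsewhere. Its iterates at $m+1$ therefore increase to $e_m$. Hence, for some $q$ depending only on $R$,
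$$\phi_m^{q}(m+1)\ge e_m-\tfrac1{8R}\ge m+R+1 .$$
Let the sweep visit $q$ pumps of each of these offsets, in increasing order of offset. The composition sends $j-J+1$ to at least $j-\frac5{8R}$, and fixes $j-\frac1{2R}$.

Now go through the $JB$ flows, and through the visits of each flow in order. For a visit with offset $m$, append a new stage $k$ with $m_k=m$. Before doing so, append passenger-free stages until $j+k\notin[m,m+2R)$ modulo $J$. The fuel rates are determined stage by stage through (1).

By Lemma 1, all passenger rates are at most $(1+u)^{2Rq}/(B(J-3))$. For large $B$ this is below $u/(2R^2)$. The length of a sweep does not depend on $B$, so for large $B$ the true composition is within $\frac1{16R}$ of the one above. ∎

We fix this delay line. *From now on, constants in $O(\cdot)$ depend only on $\varepsilon$.*

## V. The Unstable Network

Let $\xi>0$ be sufficiently small in terms of $\varepsilon$. Each burst will be about $1+\xi$ times as large as the previous one. Put
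$$\alpha=\Big(\sum_{i=3}^{J-1}(1+\xi)^{-i}\Big)^{-1}=\frac1{J-3}+O(\xi),\qquad K=\lceil\xi^{-5}\rceil .$$

### A. Construction

**Core Queues and Flows.** For each column $j$, we add three *clock* queues: $\mathsf P_j$ of rate $1+2/R$, $\mathsf S_j$ of rate $1/\theta$, and $\mathsf T_j$ of rate $1$. These, the pumps, and the levelers are the *core* queues.

Each flow $X$ has a route through the core, an *open rate* $\alpha_X$, and a set of *driver* queues, all listed in Table I. The drivers of $X$ have a common service rate, which we denote by $\nu_X$.

**Table I. Flows**

| Flow $X$ | Core route | $\alpha_X$ | Drivers |
|---|---|---|---|
| Each of the $B$ flows of column $j$ | its sweep; then $\mathsf P_{j-1},\mathsf S_j,\mathsf P_j,\mathsf T_j$; then its pump and leveler in each stage | $\alpha/B$ | $\mathsf T_{j-J+1},\dots,\mathsf T_{j-3}$ |
| Clock fuel $j$ | $\mathsf P_j$ | $2/(R\theta)$ | $\mathsf S_j$ |
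| Fuel of $\mathsf U_{k,m}$ | $\mathsf U_{k,m}$ | $f_{k,m}$ | $\mathsf T_m,\dots,\mathsf T_{m+R-1}$ |

**Caches.** Each flow $X$ has a server node $o_X$ and $K$ cache nodes of capacity $c$. No other node has a cache. Each cache node $v$ of $X$ has its *own object* $i_v$, stored at $o_X$, and issues four kinds of requests:

- *main* requests for $i_v$, at rate $2\alpha_X/K$, whose responses follow the core route of $X$;
- *refill* requests for $i_v$, at rate $\nu_X$, over a direct edge from $o_X$;
- *noise* requests for another object, at rate $\xi^4$, over the same edge;
- requests for $c-1$ *filler* objects, each at rate $\Omega$, and each over a direct edge from a separate server.

The rate $\Omega$ is specified below. The fillers keep $c-1$ cache positions occupied.

**Graph.** Each core queue is an edge with its own two endpoints. All other edges used by responses are called *wires*.

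A main response starts at $o_X$, visits its core queues, and ends at its own cache node. *On leaving $\mathsf S_j$ or $\mathsf T_j$, it passes through all cache nodes of all flows driven by that queue*, in a fixed order. Consecutive stops on this itinerary are joined by two wires through a new node that is private to the flow.

These paths are simple, by Lemma 2 and because $\mathsf T_j$ does not drive column $j$. We add the reverse edges, which carry no responses.

Let $\Gamma=O(K)$ be the largest number of nodes on a path. Let $\bar\lambda$ be the sum of all core service rates and all non-filler request rates. Put $\Omega=c\Gamma\bar\lambda^2\xi^{-4}$, and give every wire the service rate $\Omega/\varepsilon$.

**Loads.** Every wire has no-cache load at most $\varepsilon$. A column has total main request rate $2\alpha\le2/R^2$, and a fuel flow has main request rate at most $5/R$. A core queue has service rate at least 1, and serves at most $2R+1$ columns and one fuel flow. Its no-cache load is thus at most $10/R\le\varepsilon$. This proves part 1 of Theorem 1.

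### B. Caches as Switches

A packet of $X$ is *injected* when a main request reaches $o_X$. A main request is *intercepted* if it is answered by a cache other than its own.

The network is *calm* if all wires other than the filler wires are empty and, at every cache, each filler has been touched since the last touch of a non-filler. A state is *standard* if all wires are empty and each cache $v$ holds the fillers in a fixed order, followed by $i_v$.

To start the instability we will use a modified process. It begins in a standard state, and allows three kinds of non-anticipating interventions:

- inserting packets into core queues;
- deleting packets as they reach a core queue;
- once, at a calm time, making the state standard by resetting the caches and filler wires.

Let $A_X(I)$ be the number of packets of $X$ injected during an interval $I$, and let $b_X(t)$ be the number of its drivers that are busy. For a scale parameter $D$, put $\delta(t)=\xi^4(t+D)$.

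**Lemma 3.** *In any such modified process, there is an event $\mathcal E$, whose probability tends to 1 as $D\to\infty$, on which the following hold for all $t$ and all intervals $I\subseteq[0,t]$.*

*(a) The number of services at a core queue $e$ during $I$ is $\mu_e$ times its busy time in $I$, up to $O(\delta(t))$.*

*(b) Up to time $t$, there are $O(\delta(t))$ interceptions. The wires hold $O(\delta(t))$ main responses, and none has spent more than $O(\delta(t))$ time on wires.*

*(c) Every flow $X$ satisfies*
$$A_X(I)\le2\alpha_X\int_I b_X+O(\delta(t)),\tag{3}$$
$$\big|A_X(I)-\alpha_X|I|\big|\le\alpha_X\int_I|b_X-1|+O(\delta(t)).\tag{4}$$

The proof is in Appendix A. By (3) and (4), a flow is off when its drivers are idle, and runs at its open rate when exactly one driver is busy. In the latter case, evictions and refills occur at equal rates, so half of the main requests miss.

We also need the continuity of a FIFO queue in its input, which is proved in Appendix B.

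**Lemma 4.** *On $\mathcal E$, consider a core queue during $[t_0,t_1]$, and let $\eta\ge\max\{1,\delta(t_1)\}$. Suppose that it holds $O(\eta)$ packets at $t_0$. Suppose also that its arrivals form $O(1)$ groups, whose cumulative counts are within $O(\eta)$ of fluid inputs with rates $O(1)$. Then the cumulative departures of each group are within $O(\eta)$ of those of the fluid queue started empty at $t_0$. A packet arriving at $t$ leaves at $t+w(t)+O(\eta)$, unless $t_1$ comes first, where $w$ is the fluid waiting time.*

## VI. Proof of Instability

### A. Batches and Priming

We define times $s_j$ and *batches* of packets recursively, with $s_j=0$ for $j\le0$.

- *Batch $j$* consists of the packets of column $j$ injected during $[s_{j-J+1},s_{j-1})$. Its size is $\ell_j$.
- Time $s_{j+1}$ is when the last packet of batch $j$ leaves $\mathsf P_j$. From now on, *slot $j$* means $[s_j,s_{j+1})$.
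- Packets of column $j$ injected during $[s_{j-1},s_{j+1})$ are *strays*. So are responses to intercepted requests.
- The *window* of batch $j+1$ is $W_{j+1}=s_j+\ell_j\big[1-\frac3{4R},\,1-\frac1{4R}\big]$.

We start with empty queues and *prime* the network as follows. Let $H\ge3J$ be the constant fixed in Lemma 8; no $O(\cdot)$ estimate will depend on it. For $0\le j\le H$, the packets that would form batch $j$ are deleted when they reach $\mathsf P_{j-1}$. Batch $j$ consists instead of $\lceil D(1+\xi)^j\rceil$ packets of column $j$. These are inserted into $\mathsf P_{j-1}$ at the midpoint of $W_j$, or at time 0 if $j=0$.

At the first calm time after all these insertions and deletions, we make the state standard. There are no further interventions.

We take $D$ large and work on $\mathcal E$. We will show that the following hold for all $j\ge0$.

- **(R1)** $1+\xi/2\le\ell_{j+1}/\ell_j\le1+2\xi$.
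- **(R2)** Every packet of batch $j+1$ enters $\mathsf P_j$ during $W_{j+1}$.
- **(R3)** All of batch $j$ enters $\mathsf P_j$ before $W_{j+1}$ begins. Time $s_{j+1}$ comes after $W_{j+1}$ ends, and no later than $s_j+2\ell_j$. All of batch $j$ leaves $\mathsf T_j$ by $s_{j+1}+\ell_j/2$.

Let $t^\dagger$ be the first time at which one of these conditions is seen to fail. *All estimates in Lemmas 5–8 refer to times up to $t^\dagger$.* We will find that no condition can be the first to fail, so that $t^\dagger=\infty$.

Up to $t^\dagger$, conditions (R1) and (R3) give
$$\sum_{i\le j}\ell_i=O(\ell_j/\xi),\qquad \delta(t)=O(\xi^3\ell_j)\quad\text{for $t$ in slot $j$}.\tag{5}$$
Moreover, batch $j$ waits behind batch $j-1$ in $\mathsf P_{j-1}$, so all of it is in that queue at time $s_j$. It can be in $\mathsf T_j$ only during slots $j$ and $j+1$.

### B. Strays Do Not Multiply

**Lemma 5.** *The number $Y$ of strays created by any time in slot $j$ is $O(\xi^2\ell_j)$.*

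*Proof.* During slots $i-1$ and $i$, only batches $i-2$, $i-1$, and $i$ can occupy $\mathsf T$-queues. None of $\mathsf T_{i-2},\mathsf T_{i-1},\mathsf T_i$ drives column $i$. The drivers of column $i$ therefore serve only strays in these two slots.

By (3) and Lemma 3(a), the number of strays of column $i$ injected in these slots is at most $2\alpha$ times the number of such services, plus $O(\xi^3\ell_i)$. A stray is served by a $\mathsf T$-queue at most once, and each slot is counted for two values of $i$. Summing over $i$, adding the interceptions, and using (5), we get
$$Y\le4\alpha Y+O(\xi^2\ell_j).$$
Since $4\alpha\le1/2$, the lemma follows. ∎

### C. The Clock

**Lemma 6.** *Let $\eta=\xi^2\ell_j$. Then $s_{j+1}-s_j=\ell_j+O(\eta)$, and batch $j$ leaves $\mathsf T_j$ at rate 1 throughout slot $j$, up to a cumulative error $O(\eta)$. During slot $j$, the idle time of $\mathsf T_j$ and the busy time of every other $\mathsf T$-queue are $O(\eta)$. Condition (R3) is not the first to fail.*

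*Proof.* We first bound the clock fuel present at time $s_j$. Any fuel in $\mathsf P_{j-1}$ entered it after the last packet of batch $j-1$. Since then, $\mathsf S_{j-1}$ has served only strays. By Lemmas 3 and 5, there are $O(\eta)$ such fuel packets. The same argument applies to $\mathsf P_j$, using batch $j-J$, or time 0 if $j<J$.

Hence, apart from batch $j$, the queues $\mathsf P_{j-1},\mathsf S_j,\mathsf P_j,\mathsf T_j$ hold $O(\eta)$ packets at $s_j$. We now follow batch $j$, using Lemmas 3 and 4. Each statement below holds up to $O(\eta)$.

1. Queue $\mathsf P_{j-1}$ releases the batch at rate $1+2/R$, starting at $s_j$.
2. This rate exceeds $1/\theta$. So $\mathsf S_j$ is busy, and releases the batch at rate $1/\theta$, during $[s_j,s_j+\theta\ell_j]$.
3. By (3) and (4), clock fuel $j$ is injected at rate $2/(R\theta)$ during this interval and then stops. The interval ends $\ell_j/(4R)$ before $W_{j+1}$ begins, so batch $j+1$ does not affect batch $j$.
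4. Queue $\mathsf P_j$ thus receives packets at total rate $(1+2/R)/\theta$, of which the fraction $1/(1+2/R)$ belongs to batch $j$. Its service rate is $1+2/R$, so it releases the batch at rate 1 during $[s_j,s_j+\ell_j]$.
5. Queue $\mathsf T_j$ passes this stream on at rate 1.

During slot $j$, the other $\mathsf T$-queues serve only strays and the last $O(\eta)$ packets of batch $j-1$. Finally, each requirement in (R3) holds with a margin of $\ell_j/(4R)-O(\eta)>0$. ∎

The errors in Lemma 6 do not depend on where in its window a batch arrives. This is why errors made by the delay line do not feed back.

Combining Lemma 6 with (3) and (4), every flow $X$ driven by $\mathsf T$-queues satisfies, for $t$ in slot $j$,
$$A_X([s_j,t])=\alpha_X\,(t-s_j)\,\mathbf 1\{\mathsf T_j\text{ drives }X\}+O(\xi^2\ell_j).\tag{6}$$

### D. Growth

**Lemma 7.** *We have $\ell_{j+1}/\ell_j=1+\xi+O(\xi^2)$. Hence (R1) is not the first condition to fail.*

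*Proof.* For $j>H$, equation (6) and Lemma 6 give
$$\ell_j=\alpha\sum_{i=3}^{J-1}\ell_{j-i}+O(\xi^2\ell_{j-1}).$$
For $J\le j\le H$, the same holds by the choice of $\alpha$. Put $y_j=\ell_j(1+\xi)^{-j}$ and $\pi_i=\alpha(1+\xi)^{-i}$. Then
$$y_j=\sum_{i=3}^{J-1}\pi_i\,y_{j-i}+O(\xi^2y_{j-1}),\qquad\sum_i\pi_i=1,\qquad\pi_i\ge\frac1{2J}.$$

Let $d_j$ be the difference between the largest and smallest of $y_{j-J+1},\dots,y_j$, divided by $y_j$. For $J<m\le2J$, iterating the recurrence expresses $y_{j+m}$, up to $O(\xi^2y_j)$, as a convex combination of these $J$ values. Since $m$ is a sum of three integers in $[3,J-1]$, the weight of $y_j$ is at least $(2J)^{-3}$. Also, $y_{j+2J}=(1+O(\xi))y_j$. Therefore
$$d_{j+2J}\le\big(1-(2J)^{-3}\big)(1+O(\xi))\,d_j+O(\xi^2).$$
For small $\xi$, this is a contraction. Priming gives $d_j=O(\xi^2)$ for $J\le j\le3J$, so $d_j=O(\xi^2)$ for all $j\ge J$. Together with the primed values, this proves the lemma. ∎

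### E. The Delay Line Delivers on Time

**Lemma 8.** *For a suitable $H$ depending only on $\varepsilon$, condition (R2) is not the first to fail.*

*Proof.* Say that a stream of packets *tracks* a $J$-periodic rate function $a$ from slot $h$ if, for every $i\ge h$ and every $t$ in slot $i$, its number of packets in $[s_i,t]$ is
$$\ell_i\int_i^{\,i+(t-s_i)/\ell_i}a(x)\,dx+O(\xi\ell_i).$$
By (R1) and Lemma 6, any $O(1)$ consecutive slots have equal lengths up to a factor $1+O(\xi)$. Over such a stretch, after time and volume are divided by $\ell_i$, a tracking stream is within $O(\xi)$ of its fluid counterpart.

By Lemma 6 and (6), all inputs to the delay line track their rates in Sec. IV from slot 0. These inputs are the columns leaving the $\mathsf T$-queues, the pump fuels, and the newly injected passengers. Wires and interceptions preserve tracking, by Lemma 3(b).

Consider a pump or leveler whose inputs all track from slot $h=O(1)$. Its mean fluid input rate is at most half its service rate. So, if it stays busy through $J$ consecutive slots starting at slot $i\ge h$, its length drops by at least $J\ell_i/4$. It holds $O(\ell_h)$ packets at $s_h$, since by Lemma 3 only that many have been created. It therefore empties within $O(1)$ slots. By the same comparison of rates, no later busy period lasts $J+1$ slots.

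To study a later slot $i$, apply Lemma 4 with $\eta=\xi\ell_i$. Start at a time when the queue is empty, between $J+1$ and $2J+3$ slots earlier. The fluid queue started empty at that time is dominated by the periodic solution, which empties in every period. The two fluid solutions thus coincide before slot $i$ begins.

Consequently, from some slot $h'=O(1)$, the outputs of this queue track those of Sec. IV. Also, the waiting time of *every* packet, divided by the current slot length, is within $O(\xi)$ of the periodic waiting time.

Each queue of the line is fed only by earlier queues of the line and by the inputs listed above. By induction along the line, these conclusions hold for all its queues from some slot $h^*$ that depends only on $\varepsilon$. Set $H=h^*+3J$.

Batches $j\le H$ satisfy (R2) by construction. For $j>H$, each packet of batch $j$ is injected after slot $h^*$, at a rescaled time in $[j-J+1,j-1]$, up to $O(\xi)$. The maps $x\mapsto x+w(x)$ along its sweep are Lipschitz. By Lemma 2, the packet therefore reaches $\mathsf P_{j-1}$ within $O(\xi)$ of interval (2). In the same coordinates, $W_j=\big[j-\frac{12}{16R},\,j-\frac4{16R}\big]$, which contains (2) with a margin of at least $\frac1{16R}$. ∎

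### F. Removing the Priming

The following lemma is proved in Appendix C.

**Lemma 9.** *In the unmodified chain, every standard state can be reached from every state with positive probability.*

*Proof of Theorem 1.* Part 1 was shown in Sec. V-A. Fix $D$ large enough that $\mathbf P(\mathcal E)>0$. By Lemmas 6–8, $t^\dagger=\infty$ on $\mathcal E$.

At any time $t$ in a slot $j\ge H$, all of batch $j+1$ is in the network. By (R1) and (R3), $t\le2\sum_{i\le j}\ell_i\le4\ell_{j+1}/\xi$. Thus $|\mathbf n(t)|\ge\xi t/4$ for all large $t$.

On $\mathcal E$, the last intervention occurs at an almost surely finite stopping time and leaves a standard state. From then on, the process is the unmodified chain. Since the state space is countable, there is a standard state from which this chain has $\liminf|\mathbf n(t)|/t>0$ with positive probability. By Lemma 9, the same holds from every state.

It follows that no state is recurrent, so almost surely each state is visited only finitely often. Only finitely many states have $|\mathbf n|$ below any given bound. Hence $|\mathbf n(t)|\to\infty$ almost surely. ∎

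## VII. Acyclic Networks

Call routing *acyclic* if the edges can be ordered so that every response visits them in increasing order. This is always the case on a tree. The following fact, proved by a standard argument in Appendix D, shows that the cycles in our construction are necessary.

**Proposition 1.** *If routing is acyclic and $\rho_e^0<1$ for all $e$, then $\sup_t\mathbb E|\mathbf n(t)|<\infty$ from every initial state, under every caching policy that creates no traffic of its own.*

## VIII. Conclusions

With a fixed placement, caching can only help a Kelly network. With path replication and LRU, it can destabilize a FIFO network whose links all have arbitrarily small no-cache load. Online policies for Kelly cache networks therefore need stability proofs that account for the timing of misses as well as their rate.

Our network is very large and carefully tuned, and for $c>1$ it keeps all but one position of each cache occupied by popular objects. It remains open whether small or naturally occurring topologies show the same behavior. It is also open whether the instability persists under processor sharing, and how large delays can become when requests are aggregated.

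## Appendix A: Proof of Lemma 3

Drive each queue by an independent Poisson clock, whose ticks complete the service of the head packet if there is one. Write $\delta$ for $\delta(t)$.

Each count below is a sum of predictable weights in $[0,1]$ over the jumps of the driving Poisson processes. It differs from its integrated intensity by a martingale of variance at most $Ct$, where $C$ does not depend on $D$. By Doob's inequality on the intervals $[0,2^kD]$, this martingale is bounded by $\delta(t)$ for all $t$, with probability tending to 1 as $D\to\infty$. Let $\mathcal E$ be the event that this holds for all of the finitely many counts used. Part (a) is immediate.

**The network is almost always calm.** An *external event* is a core clock tick or a non-filler request. These have total rate $\bar\lambda$. Each puts at most one packet on the wires. That packet crosses at most $\Gamma$ wires before it reaches a core queue or its destination, and the event causes at most one touch at each cache.

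Call a filler *stale* at $v$ if it has not been touched there since the last non-filler touch. A *progress event* is any of the following:

- a service at a non-filler wire;
- a request for a stale filler whose wire is empty;
- a service at the wire of a stale filler.

Each period of staleness contains at most two progress events of that filler. So there are at most $2c\Gamma$ progress events per external event. When the network is not calm, progress events have intensity at least $\Omega$. The total non-calm time up to $t$ is therefore at most
$$\big(2c\Gamma(\bar\lambda t+\delta)+\delta\big)/\Omega=O(\delta/\bar\lambda).$$
Hence only $O(\delta)$ external events find the network not calm. These two bounds give the claims about wires in (b).

Call an external event *isolated* if both it and the next external event find the network calm. All but $O(\delta)$ external events are isolated.

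The *resident* of a cache is its most recently touched non-filler. At a calm time, each cache holds exactly the fillers and its resident.

**Interceptions are rare.** For an own object $i$, let $n_i\le\Gamma$ be the number of caches, other than its own, whose resident is $i$. Let $d$ be the number of objects with $n_i>0$, and put
$$\Psi=\sum_i\sum_{k=1}^{n_i}\frac1k .$$
Initially $\Psi=0$. An isolated event can increase $\Psi$ only if it is a core service or an interception, and then by at most $1+\ln\Gamma$. A non-isolated event causes increases totaling at most $\Gamma$.

An isolated refill request at a cache with a foreign resident $i$ decreases $\Psi$ by $1/n_i$. Summed over caches, refill requests weighted in this way have intensity at least $d$. If $M$ is the number of interceptions, it follows that
$$\int_0^t d\le(1+\ln\Gamma)\big(O(t+\delta)+M\big)+O(\Gamma\delta).$$
At calm times, interceptions have intensity at most $2d/K$, so $M\le\frac2K\int_0^td+O(\delta)$. Since $\Gamma=O(K)$ and $(1+\ln\Gamma)/K\le\xi^4$ for small $\xi$, we obtain $M=O(\delta)$. This completes (b).

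**Evictions balance refills.** For a cache $v$ of flow $X$, let $h_v(t)=1$ if its resident is $i_v$, and $h_v(t)=0$ otherwise. Disregard the $O(\delta)$ non-isolated events, interceptions, and noise requests at $v$, as well as the single reset.

Then $h_v$ falls from 1 to 0 exactly when a driver of $X$ completes a service while $h_v=1$. It rises exactly when a refill request is issued, or a main response for $v$ arrives, while $h_v=0$. Rises and falls alternate, so
$$\nu_X\int_0^t b_Xh_v=\nu_X\int_0^t(1-h_v)+O(\delta+N_v),$$
where $N_v$ counts the main responses delivered to their source $v$.

All these responses leave the last core queue of $X$, so $\sum_vN_v=O(t+\delta)$. Let $h$ be the average of $h_v$ over the $K$ caches of $X$. Averaging the identity, and taking differences over $I$, gives
$$\int_I(1-h)=\int_I b_Xh+O(\delta).$$

A main request at a calm time misses its own cache exactly when $h_v=0$. Thus $A_X(I)=2\alpha_X\int_I(1-h)+O(\delta)$. Since $h\le1$, this gives (3). Inequality (4) follows from
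$$2\int_I(1-h)-|I|=\int_I(1-h)-\int_I h=\int_I(b_X-1)h+O(\delta).\qquad∎$$

## Appendix B: Proof of Lemma 4

Let $A(s,t)$ count the arrivals in $(s,t]$. By Lemma 3(a), the queue length satisfies
$$n(t)=\sup_{t_0\le s\le t}\big(A(s,t)-\mu(t-s)\big)+O(\eta).$$
The lower bound holds for each $s$. The upper bound follows by taking $s$ to be the start of the current busy period, or $t_0$. For the fluid queue the same formula is exact, so $n(t)=\mu w(t)+O(\eta)$. A packet arriving at $t$ leaves after $n(t)$ consecutive services, which gives its departure time.

Now fix $t'$, and let $t$ be the arrival time of the packet at the head of the queue at $t'$. Take $t=t'$ if the queue is empty, and $t=t_0$ if that packet was present initially. Then $t'=t+w(t)+O(\eta)$. By FIFO, the departures of each group by $t'$ equal its arrivals by $t$, up to $O(\eta)$. In the fluid queue, departures by $t+w(t)$ equal arrivals by $t$, and cumulative departures are $\mu$-Lipschitz. The claim follows. ∎

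## Appendix C: Proof of Lemma 9

Every finite sequence of feasible transitions has positive probability. We exhibit one that leads to the target state.

1. Serve all packets until the network is empty.
2. At each cache, request the noise object and then the fillers, serving any responses. No cache now holds an own object, so every main request reaches its server.
3. For each flow, issue one main request for each of its packets in the target state, starting with the packet farthest along the route. The responses wait on the first wire of the flow.
4. Advance these packets one at a time, in the same order, to the private wire just before their target core queue.
5. Let the packets enter each core queue in the required order.
6. At each cache, issue a refill request and then request the fillers in the appropriate order, serving any responses. ∎

## Appendix D: Proof of Proposition 1

We show by induction along the order that each queue length $n_e(t)$ has an exponential tail, uniformly in $t$. Let $Y$ be the total content of the queues preceding $e$. Let $N$ be the Poisson process of requests whose reversed path contains $e$, and let $S$ be the service clock of $e$.

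Suppose that the busy period of $e$ in progress at $t$ began in $[t_k,t-k]$, where $0\le k\le t$ is an integer and $t_k=\max\{0,t-k-1\}$. Every arrival after $t_k$ was either upstream at $t_k$ or requested later. Hence
$$n_e(t)\le n_e(0)+Y(t_k)+N(t_k,t)-S(t-k,t).$$
The rate of $N$ is below that of $S$. By the induction hypothesis and Chernoff bounds, the right side exceeds $y$ with probability at most $Ce^{-(y+k)/C}$, for some $C$ independent of $t$. Summing over $k$ completes the induction. ∎
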